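\documentclass{aa}

\usepackage[tbtags,fleqn]{amsmath}
\usepackage{amsfonts}

\newcommand{\e}{\mathrm e}
\newcommand{\diff}{\mathrm d}
\newcommand{\weff}{w_\mathrm{eff}}

\begin{document}

\title{The effective weight of a smooth map from a change of density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\abstract{%
Lombardi \& Schneider (2001) found that a weighted average of data taken at random positions equals, in the mean, the underlying field convolved with an effective kernel $\weff$, for which they gave an exact formula. We give a short proof that starts from the definition of a Poisson process. The denominator of the average is moved into the density of the objects, after which only a plain sum remains to be averaged. No distribution of weights, continuous limit, rule for Laplace transforms, or Palm formula is needed, and kernels of finite support require no separate treatment. We also prove that $\weff$ (1) has unit integral, (2) is a broadened version of the original kernel $w$, (3) tends to $w$ at high densities, with an explicit error bound, and (4) tends to a top hat at low densities. The high-density series is obtained with an estimate of its remainder.}

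\maketitle

\section{Introduction}
\label{sec:intro}

Many astronomical fields, such as the extinction through a cloud or the shear of a galaxy cluster, can be measured only where a background object happens to lie. Measurements $\hat f_n$ of a field $f$ at positions $\vec\theta_n$ are usually turned into a map by choosing a weight function $w \ge 0$ and forming
\begin{equation}
\label{eq:map}
\tilde f(\vec\theta) = \frac{\sum_n \hat f_n \, w(\vec\theta - \vec\theta_n)}{\sum_n w(\vec\theta - \vec\theta_n)} \equiv \frac{x}{y} \; .
\end{equation}
For random positions the numerator $x$ and the denominator $y$ are each easy to average, but their ratio is not. Lombardi \& Schneider (2001, hereafter LS01) showed that, for Poisson distributed objects,
\begin{equation}
\label{eq:main}
\bigl\langle \tilde f(\vec\theta) \bigm| y > 0 \bigr\rangle = \int f(\vec\phi) \, \weff(\vec\theta - \vec\phi) \, \diff^2\phi \; ,
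\end{equation}
where the condition $y > 0$ discards the configurations for which the map is undefined. They calculated the \textit{effective weight\/} $\weff$ and described its properties.

The derivation in LS01 occupies their Eqs.~(7)--(34). It singles out one of $N$ objects, introduces the distribution of the total weight of the others, takes its Laplace transform, lets $N \to \infty$, and applies the shift and division rules for transforms. The distribution and the normalization are then modified for weights of finite support. Lombardi \& Schneider (2003, Appendix~A) average over a Poisson number of objects instead of taking a limit, but keep the distributions and the transform rules.

Lombardi (2002) observed that the kernel of a linear smoothing can be found by inserting an extra object in the configuration. For a Poisson process this is the Mecke, or Palm, formula (Last \& Penrose 2017, Theorem~4.1). The shortest derivation we know how to assemble from the literature combines that formula with the Laplace functional of the process (ibid., Sect.~3.3) and with the identity $1/y = \int_0^\infty \e^{-sy} \, \diff s$. Related calculations appear in the study of size-biased sampling (Perman et al.\ 1992; for fixed $N$, Pitman \& Tran 2015, Sect.~3.1) and of normalized random measures, where one can differentiate the Laplace functional instead (e.g., Lijoi et al.\ 2014, Appendix).

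In this paper we keep the integral for $1/y$ and replace the other tools with one observation: \textit{multiplying the probability of each configuration by $\e^{-sy}$ changes the density of objects from $\rho$ to $\rho \e^{-sw}$}, up to a constant factor $Y(s)$. This is the barometric law for an ideal gas in the potential $w$, and it can be read off the definition of the Poisson process. Denoting by $\langle \cdot \rangle_s$ the average at the new density, the whole calculation is
\begin{equation}
\label{eq:idea}
\Bigl\langle \frac{x}{y} \Bigr\rangle = \int_0^\infty \bigl\langle x \, \e^{-sy} \bigr\rangle \, \diff s = \int_0^\infty Y(s) \, \langle x \rangle_s \, \diff s \; ,
\end{equation}
and $\langle x \rangle_s$ is the mean of a plain sum.

Neither ingredient is new. The integral for $1/y$ is a classical way to average ratios (e.g., Cressie et al.\ 1981). The change of density is known as exponential tilting. It is one of the two basic tools of the calculus of James (2002) for random measures, the other being a Palm-type formula, and that work is the closest in method to ours. Our point is that the first tool alone proves the result of LS01. Compared with the published proofs of that result, most of the steps disappear. Compared with the route through the Mecke formula, two theorems are replaced by one identity that needs no calculation; for a reader who takes those theorems for granted, the saving is in prerequisites rather than in lines.

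We state the result in Sect.~\ref{sec:def} and prove Eq.~\eqref{eq:main} in Sect.~\ref{sec:proof}. The properties of $\weff$ follow in Sect.~\ref{sec:prop}, and its expansion in Sect.~\ref{sec:mom}. Section~\ref{sec:ex} treats three common weights and Sect.~\ref{sec:concl} collects our conclusions. Appendix~\ref{sec:app} applies the same argument to variants of the problem.

\section{Definitions and statement of the result}
\label{sec:def}

Divide the plane into unit cells $\Omega_1, \Omega_2, \dots$ Objects form a \textit{Poisson process\/} of density $r(\vec\phi)$ if the cells are filled independently, the cell $\Omega_k$ receiving a Poisson number $N$ of objects, of mean $m_k = \int_{\Omega_k} r$, placed independently with probability density $r/m_k$. The probability element for one cell is therefore
\begin{equation}
\label{eq:poisson}
\diff P_r = \exp\Bigl( - \int_{\Omega_k} r \Bigr) \, \frac{1}{N!} \prod_{n=1}^N r(\vec\theta_n) \, \diff^2\theta_n \; .
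\end{equation}
For any $g \ge 0$ (all functions are assumed measurable), the objects in $\Omega_k$ contribute on average $m_k \int_{\Omega_k} g \, r/m_k$ to the sum $\sum_n g(\vec\theta_n)$. Hence
\begin{equation}
\label{eq:sum}
\Bigl\langle \sum_n g(\vec\theta_n) \Bigr\rangle = \int g(\vec\phi) \, r(\vec\phi) \, \diff^2\phi \; ,
\end{equation}
which just says that $r$ is the number density.

Our objects have constant density $\rho > 0$. The weight $w$ is any non-negative function with $\int w = 1$. Its \textit{support\/} is the set where $w > 0$, and has area $\pi_w \le \infty$. We fix $\vec\theta$ and write $w_n = w(\vec\theta - \vec\theta_n)$. By Eq.~\eqref{eq:sum} we have $\langle y \rangle = \rho$, so $y$ is finite with probability one. The data are unbiased: given all positions, $\hat f_n$ has mean $f(\vec\theta_n)$. We assume that the average in Eq.~\eqref{eq:main} converges absolutely, i.e.\ that it is finite with $|\hat f_n|$ in place of $\hat f_n$.

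For $s \ge 0$ and $v > 0$ define
\begin{align}
\label{eq:Q}
Q(s) &= \int \bigl[ \e^{-s w(\vec\phi)} - 1 \bigr] \, \diff^2\phi \; , \qquad Y(s) = \e^{\rho Q(s)} \; , \\
\label{eq:C}
C(v) &= \frac{\rho}{1 - P_0} \int_0^\infty \e^{-sv} \, Y(s) \, \diff s \; , \qquad P_0 = \e^{-\rho\pi_w} \; .
\end{align}
Set $\weff = w \, C(w)$ on the support of $w$, and $\weff = 0$ elsewhere. We also use the moments $S_k = \int w^k$ and the \textit{weight numbers\/} $\mathcal N = \rho / S_2$ and $\mathcal N_\mathrm{eff} = \rho / \int \weff^2$.

The result to be proved is that \textit{Eq.~\eqref{eq:main} holds with this kernel}, and that the kernel has the following properties.
\begin{enumerate}
\item It is normalized: $\int \weff = 1$.
\item The function $C(v)$ is strictly decreasing, while $v C(v)$ increases strictly from $\rho P_0/(1 - P_0)$ at $v \to 0$ to $\rho/(1 - P_0)$ at $v \to \infty$. There is a level $w_*$ such that $\weff \ge w$ where $w \le w_*$, and $\weff \le w$ where $w \ge w_*$. Moreover $\mathcal N_\mathrm{eff} > 1 - P_0$, and $\mathcal N_\mathrm{eff} > \mathcal N$ unless $w$ is a top hat (constant almost everywhere on its support).
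\item As $\rho \to \infty$, $C(v) \to 1$ for every $v > 0$, and $\int |\weff - w| \to 0$. At any density, $\int |\weff - w| \le 2/(1 + \mathcal N)$.
\item As $\rho \to 0$, $\weff \to 1/\pi_w$ uniformly on the support if $\pi_w < \infty$. If $\pi_w = \infty$, then $\weff/\rho \to 1$ at each point of the support.
\item If all $S_k$ are finite, $C(v)$ has the high-density expansion \eqref{eq:series} below.
\end{enumerate}

\section{Change of density}
\label{sec:proof}

Averaging over the data first, we may replace $\hat f_n$ by $f(\vec\theta_n)$. Treating the positive and negative parts of $f$ separately, we may take $f \ge 0$. All terms are then non-negative, so sums, integrals, and averages can be exchanged freely.

Fix $s > 0$, and let $\langle \cdot \rangle_s$ be the average for the Poisson process of density $\rho_s(\vec\phi) = \rho \, \e^{-s w(\vec\theta - \vec\phi)}$. Let $x_k$ and $y_k$ be the contributions of the cell $\Omega_k$ to $x$ and $y$. Since $\e^{-s y_k}$ is the product of the factors $\e^{-s w_n}$ over the objects in the cell, Eq.~\eqref{eq:poisson} shows that
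\begin{equation}
\label{eq:tilt}
\e^{-s y_k} \, \diff P_\rho = Y_k \, \diff P_{\rho_s} \; , \qquad Y_k = \exp \int_{\Omega_k} (\rho_s - \rho) \; .
\end{equation}
Thus $\langle \e^{-s y_k} \rangle = Y_k$ and $\langle x_k \e^{-s y_k} \rangle = Y_k \langle x_k \rangle_s$. The cells are independent and $\prod_k Y_k = Y(s)$, so
\begin{equation}
\label{eq:plane}
\bigl\langle \e^{-sy} \bigr\rangle = Y(s) \; , \qquad \bigl\langle x_k \, \e^{-sy} \bigr\rangle = Y(s) \, \langle x_k \rangle_s \; .
\end{equation}
(The infinite product of the $\e^{-s y_j}$ may be averaged factor by factor, because the factors lie between $0$ and $1$.) Letting $s \to \infty$ in the first relation shows that $y = 0$ has probability $P_0$.

Now $\int_0^\infty x \, \e^{-sy} \, \diff s$ equals $\tilde f$ if $y > 0$. It equals zero if $y = 0$, since then $x = 0$; the configurations to be discarded drop out by themselves. Summing the second relation of Eq.~\eqref{eq:plane} over $k$, and using Eq.~\eqref{eq:sum} with $r = \rho_s$, we obtain
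\begin{align}
\label{eq:done}
& (1 - P_0) \bigl\langle \tilde f(\vec\theta) \bigm| y > 0 \bigr\rangle = \int_0^\infty Y(s) \, \langle x \rangle_s \, \diff s \notag\\
& \quad = \int_0^\infty \! \diff s \, Y(s) \int f(\vec\phi) \, w(\vec\theta - \vec\phi) \, \rho \, \e^{-s w(\vec\theta - \vec\phi)} \, \diff^2\phi \; .
\end{align}
Exchanging the two integrals gives Eq.~\eqref{eq:main}, with the kernel defined by Eq.~\eqref{eq:C}. This completes the proof of the main formula, for finite and infinite supports alike.

\section{Properties}
\label{sec:prop}

\subsection{Normalization}

If $\hat f_n = f = 1$, then $\tilde f = 1$ whenever it is defined. Equation~\eqref{eq:main} then reads $\int \weff = 1$, which is property~1.

\subsection{Shape of the effective weight}

Inserting $Y(s) = \langle \e^{-sy} \rangle$ in Eq.~\eqref{eq:C} gives
\begin{equation}
\label{eq:share}
C(v) = \frac{\rho}{1 - P_0} \Bigl\langle \frac{1}{v + y} \Bigr\rangle \; .
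\end{equation}
Hence $C$ is continuous and strictly decreasing. The fraction $v/(v + y)$ equals $1$ if $y = 0$, and otherwise increases strictly from $0$ to $1$ with $v$. This gives the monotonicity and the limits of $v C(v)$. In particular, on the support of $w$,
\begin{equation}
\label{eq:bounds}
\frac{\rho P_0}{1 - P_0} < \weff < \frac{\rho}{1 - P_0} \; .
\end{equation}
So $\weff$ has the same support as $w$, and jumps at its boundary if $\pi_w < \infty$. The upper bound gives $\int \weff^2 < \rho/(1 - P_0)$, that is, $\mathcal N_\mathrm{eff} > 1 - P_0$. For infinite support this is the inequality $\mathcal N_\mathrm{eff} > 1$ of LS01.

For the comparison with $\mathcal N$ we repeat the short argument of LS01 (their Sect.~5.3). Since $\int w \, [C(w) - 1] = 0$, the continuous function $C$ takes the value $1$ at some $w_* > 0$. On the support, both $w - \weff$ and $w + \weff - 2 w_*$ have the sign of $w - w_*$. Their product integrates to $\int w^2 - \int \weff^2$, which is therefore positive unless $w = w_*$ almost everywhere on the support. This proves property~2.

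\subsection{High and low densities}

From $\e^{-t} - 1 \ge -t$ we have $Y(s) \ge \e^{-\rho s}$, and so
\begin{equation}
\label{eq:lower}
C(v) \ge \frac{\rho}{\rho + v} \; .
\end{equation}
(Bounds of this type are familiar in importance resampling; see, e.g., Laitinen \& Vihola 2025, Appendix~H.) Because $w$ and $\weff$ have equal integrals, $\int |\weff - w|$ is twice the integral of the positive part of $w - \weff$. Therefore
\begin{equation}
\label{eq:rate}
\int |\weff - w| \le 2 \int \frac{w}{\rho + w} \, w \le \frac{2}{1 + \mathcal N} \; .
\end{equation}
The last step is Jensen's inequality for the concave function $v/(\rho + v)$ and the probability density $w$; it is trivial if $S_2 = \infty$. In either case the middle term vanishes as $\rho \to \infty$, by dominated convergence. Equation~\eqref{eq:rate} makes precise the finding of LS01 that $\mathcal N$ governs the approach of $\weff$ to $w$.

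For the pointwise limit, note that $Q$ is decreasing and that $Q(s)/s \to -1$ as $s \to 0$. Given $0 < c < 1$, there is thus a $\delta > 0$, independent of $\rho$, such that $Q(s) \le -c \min(s, \delta)$ for all $s$. Then $Y(s) \le \e^{-c\rho s} + \e^{-c\rho\delta}$, and
\begin{equation}
(1 - P_0) \, C(v) \le \frac{1}{c} + \frac{\rho \, \e^{-c\rho\delta}}{v} \; .
\end{equation}
Letting $\rho \to \infty$ and then $c \to 1$, and recalling Eq.~\eqref{eq:lower}, we find $C(v) \to 1$. This proves property~3.

If $\pi_w < \infty$, both bounds in Eq.~\eqref{eq:bounds} tend to $1/\pi_w$ as $\rho \to 0$. If $\pi_w = \infty$, Eqs.~\eqref{eq:bounds} and \eqref{eq:lower} give $w/(\rho + w) \le \weff/\rho < 1$. This proves property~4.

\section{Expansion in moments}
\label{sec:mom}

Suppose that all $S_k$ are finite, as they are for bounded $w$. Like LS01, we expand Eq.~\eqref{eq:share} around $y = \rho$, but we keep the remainder.

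Differentiating $\ln \langle \e^{-sy} \rangle = \rho Q(s)$ and letting $s \to 0^+$ shows that $y$ has finite moments, with cumulants $\rho S_k$. The central moment $\mu_k = \langle (y - \rho)^k \rangle$ is a sum of products of cumulants whose orders are at least $2$ and add up to $k$. Hence $\mu_k = O\bigl( \rho^{\lfloor k/2 \rfloor} \bigr)$ as $\rho \to \infty$. The first values are $\mu_0 = 1$, $\mu_1 = 0$, $\mu_2 = \rho S_2$, $\mu_3 = \rho S_3$, and $\mu_4 = \rho S_4 + 3 \rho^2 S_2^2$.

Fix $v > 0$ and an integer $m \ge 0$, and put $K = 2m + 4$. We multiply the finite geometric sum
\begin{equation}
\frac{1}{v + y} = \sum_{k=0}^{K-1} \frac{(\rho - y)^k}{(\rho + v)^{k+1}} + \frac{(\rho - y)^K}{(\rho + v)^K (v + y)}
\end{equation}
by $\rho$ and average it. The last term then lies between $0$ and $\rho^{1-K} \mu_K / v = O(\rho^{-m-1})$. The term of index $k$ is $O\bigl( \rho^{-\lceil k/2 \rceil} \bigr)$, and so is also $O(\rho^{-m-1})$ for $k > 2m$. Since $P_0$ is zero or exponentially small,
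\begin{equation}
\label{eq:series}
C(v) = \rho \sum_{k=0}^{2m} \frac{(-1)^k \mu_k}{(\rho + v)^{k+1}} + O\bigl( \rho^{-m-1} \bigr) \; .
\end{equation}
This is property~5. The case $m = 2$ is Eq.~(66) of LS01:
\begin{align}
C(v) = {} & \frac{\rho}{\rho + v} + \frac{\rho^2 S_2}{(\rho + v)^3} - \frac{\rho^2 S_3}{(\rho + v)^4} \notag\\
& + \frac{\rho^2 S_4 + 3 \rho^3 S_2^2}{(\rho + v)^5} + O\bigl( \rho^{-3} \bigr) \; .
\end{align}

The series must be understood in this asymptotic sense. A cell can hold arbitrarily many objects, so $y - \rho > 2(\rho + v)$ has positive probability. At fixed $\rho$ the even terms therefore grow without bound.

\section{Examples}
\label{sec:ex}

\subsection{Top hat}

If $w$ is constant on its support, so is $\weff$. Both are normalized, and hence $\weff = w$ at every density. Here $\mathcal N_\mathrm{eff} = \mathcal N = \rho \pi_w$ can be smaller than $1$. The exception for top hats and the term $P_0$ in property~2 are thus both needed (see also Lombardi \& Schneider 2003, Sect.~3.1).

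\subsection{Gaussian}

For $w = \e^{-|\vec\theta|^2/2}/2\pi$ we have $P_0 = 0$ and $\mathcal N = 4\pi\rho$. Without any numerical integration we know that $\rho w/(\rho + w) \le \weff < \rho$. By Eq.~\eqref{eq:rate}, the mean map differs from the convolution of $f$ with $w$ by at most $2 \sup |f| / (1 + 4\pi\rho)$.

\subsection{Parabola}

For $w = 2(1 - |\vec\theta|^2)/\pi$ on the unit disk we have $P_0 = \e^{-\pi\rho}$ and $\mathcal N = 3\pi\rho/4$. Although $w$ is continuous, $\weff$ jumps by $\rho/(\e^{\pi\rho} - 1)$ at the edge of the disk. As $\rho \to 0$ the jump tends to $1/\pi$, the full height of the limiting top hat.

\section{Conclusions}
\label{sec:concl}

We have rederived the result of LS01 on the mean of a smoothed map directly from the definition of the Poisson process. The argument has three parts.
\begin{enumerate}
\item The denominator of the estimator is absorbed in the density of objects [Eq.~\eqref{eq:tilt}]. The mean of the normalized estimator becomes a superposition of means of non-normalized ones, taken at the reduced densities $\rho \e^{-sw}$. This gives the formula for $\weff$, whatever the support of $w$.
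\item The normalization, the shape, and the low-density limit follow by taking a constant field and by inspecting the fraction $v/(v + y)$.
\item A lower bound on $C$, together with the normalization, gives $\int |\weff - w| \le 2/(1 + \mathcal N)$. A finite geometric sum gives the expansion to all orders.
\end{enumerate}
The proof also shows why $\weff$ is broader than $w$: the reduced densities are lowest where the weight is largest.

\appendix

\section{Variants of the problem}
\label{sec:app}

\subsection{Intrinsic weights and non-uniform densities}

Section~\ref{sec:proof} uses neither the geometry of the plane nor the constancy of $\rho$. It needs only countably many independent cells obeying Eq.~\eqref{eq:poisson}, and $0 < \langle y \rangle < \infty$. Replacing $\rho \, \diff^2\phi$ by $\rho(\vec\phi) \, \diff^2\phi$ throughout therefore gives the formulae of Lombardi \& Schneider (2003, Sect.~2.4) for non-uniform densities and finite fields.

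Similarly, suppose that each $w_n$ is multiplied by an independent intrinsic weight $u_n > 0$, with distribution $p_u$ of finite mean, and that the data remain unbiased given the $u_n$. We regard $(\vec\theta_n, u_n)$ as the position of the object, with density $\rho \, p_u(u)$, and use the cells $\Omega_k \times (0, \infty)$. The reduced density is $\rho \, p_u(u) \, \e^{-suw}$, and Eq.~\eqref{eq:done} gives
\begin{align}
Y(s) &= \exp \Bigl[ \rho \int_0^\infty p_u(u) \, Q(us) \, \diff u \Bigr] \; , \\
C(v) &= \frac{\rho}{1 - P_0} \int_0^\infty \! \diff u \, p_u(u) \, u \int_0^\infty \e^{-suv} \, Y(s) \, \diff s \; .
\end{align}
This is the result of Appendix~A of LS01, extended to finite supports and with a factor $u$ that is missing from the arXiv version of their formula.

\subsection{Fixed number of objects}

LS01 reach the Poisson ensemble as a limit of $N$ independent uniform objects in a field $\Omega$ of area $A = N/\rho$. Our proof does not need this limit, but the same change of density covers it. Put $W(s) = A^{-1} \int_\Omega \e^{-s w(\vec\theta - \vec\phi)} \, \diff^2\phi$. Multiplying by $\e^{-sy}$ changes the probability density of each object from $1/A$ to $\e^{-sw}/(AW)$, and produces an overall factor $W^N$. Hence Eq.~\eqref{eq:done} holds, for $\vec\phi \in \Omega$, with $W^{N-1}$ in place of $Y$ and $W(\infty)^N$ in place of $P_0$.

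Let $\Omega$ increase to the whole plane at fixed $\rho$. Then $A \, [W(s) - 1] \to Q(s)$ and $A \, [1 - W(\infty)] \to \pi_w$, so that $W^{N-1} \to Y$ and $W(\infty)^N \to P_0$. Since $W \le 1$, dominated convergence shows that the correcting factor tends to the function $C(v)$ of Eq.~\eqref{eq:C}.

\end{document}
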